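# Age Minimization with Energy and Arbitrary Age-Dependent Distortion Constraints: An Exact Criterion for Threshold Optimality under Renewal Wake-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an access point that fuses sensor measurements and forwards the result over an erasure channel under an average energy budget. It may transmit only when the number of received measurements reaches a level that depends on the current age. Yao, Wang and Shroff showed that a mixture of two threshold policies minimizes the average age if the measurement counts are i.i.d. and the required level is nondecreasing. We remove the monotonicity assumption and show that one explicit mixture is optimal for all nondecreasing age penalties at once. We then let the sensors share a renewal wake-up schedule with aperiodic, finite-variance gaps, while erasures remain independent. For nondecreasing requirements, the result holds for every such schedule. For arbitrary requirements, we give a necessary and sufficient condition on the gap law. A law with bounded support satisfies it exactly when its mass function is nonincreasing, and a Gilbert–Elliott schedule satisfies it exactly when its correlation is at least $-1/2$. In the i.i.d. model we also prove that the optimal threshold at a fixed energy price is nonincreasing in the sensor erasure probabilities, and we compute the constrained optimum without searching for a Lagrange multiplier.

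## I. Introduction

A monitor acts on the last update it has received, so its decisions depend on how old and how accurate that update is. The age of information [2] measures the first of these, and a distortion requirement controls the second. A battery-powered transmitter must handle both with a limited number of transmissions.

### A. Problem and Applications

We consider the fusion system of Yao, Wang and Shroff [1]. Several sensors observe one process and report to an access point over unreliable links. The access point may forward a fused sample only if enough reports have arrived. In [1], the required number never falls as the age grows, and the number received is independent from slot to slot. Either assumption can fail.

*Example 1: patient monitoring.* A clinician may demand accurate readings while the record is recent, accept a coarse one after a long silence, and demand a full set again once the record is too old to serve as a baseline. This requirement is not monotone.

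*Example 2: field sensing.* A cluster of soil sensors may sleep together, or lose its links to the gateway through a common obstruction. Successive measurement counts are then dependent.

We ask when it remains optimal to wait until the age reaches a threshold and then use every permitted slot.

### B. Related Works

**Table I: Related works**

| Ref. | Age cost | Transmission opportunities | Dependence of opportunities on age |
|---|---|---|---|
| [3] | Linear | Every slot | None |
| [7] | Linear | i.i.d. | None |
| [9] | Nondecreasing | i.i.d. | None |
| [1] | Linear | i.i.d. | Rarer at larger ages |
| This paper | All nondecreasing costs at once | Renewal | Rarer at larger ages, or arbitrary if the gap law is regular |

Randomized threshold policies are known to be optimal under a transmission budget for ARQ links [3] and for sampling with nonlinear age costs [4]. Correlated fading is treated in [5]. Age-dependent distortion constraints appear in [6], where distortion is controlled through processing time. When transmissions are priced, index formulas are given in [7], [8] and [9]. Niño-Mora [9] allows general costs, erasures and random arrivals, with an arrival probability that does not depend on the age.

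The closest work is [1], whose Theorems 1 and 2 give the mixture and threshold structure. The threshold proof uses monotonicity of the value function, which fails for general requirements (Section VI). In [1], the threshold is found by exhaustive search below the last breakpoint of the requirement, and the multiplier by bisection. For nonconstant requirements, monotonicity of the threshold in the sensor erasure probability is observed numerically and left unproved.

We borrow a marginal-cost viewpoint from opportunity-based maintenance [10]–[13]. Renewal opportunities appear in [10], a one-opportunity-look-ahead rule in [11], and unimodality in the control limit in [12]. The principle that a monotone marginal index implies threshold optimality also underlies [9]. Our contribution is to determine when this monotonicity survives arbitrary dependence of the opportunities on the age.

### C. Key Contributions

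All results concern the model of Section II.

- We define a condition on the wake-up gap law, called *regularity*, which the i.i.d. model satisfies. If the law is regular or the requirement is nondecreasing, one explicit mixture of adjacent thresholds minimizes every nondecreasing age penalty among causal policies within the budget (Theorem 1).
- The condition is necessary. Every nonregular law has a two-sensor instance in which no mixture of threshold policies minimizes even the average age (Theorem 2). We decide regularity for all bounded laws and all Gilbert–Elliott schedules (Corollary 1).
- Under the hypothesis of Theorem 1, and for unbounded penalties with finite cycle costs, we give the energy prices at which the threshold changes. We also show that the cost is unimodal in the threshold (Theorem 3).
- In the i.i.d. model we prove the monotonicity observed in [1] (Theorem 4). For a requirement with $L$ pieces and last breakpoint $\delta_L$, we compute the exact constrained optimum in $O(L+\log\delta_L)$ operations (Algorithm 1).

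## II. System Model

Time is slotted. The $M$ sensors are awake in slots $W_1<W_2<\cdots$, and $W_0=0$. The gaps $W_i-W_{i-1}$ are i.i.d. copies of a positive integer variable $\tau$ with law $f_j=\mathbb P(\tau=j)$ and mean $\bar\tau$. Throughout, $\tau$ has finite variance and its support has greatest common divisor one. Put
$$F(z)=\sum_{j\ge1}f_jz^j,\qquad r_n=\mathbb P(W_i=n\text{ for some }i\ge0),$$
so that $\sum_{n\ge0}r_nz^n=1/(1-F(z))$. The i.i.d. model of [1] is the case $f_1=1$.

In an awake slot, the measurement of sensor $m$ is erased with probability $q_m<1$. Let $\Lambda_t$ be the number received, with $\Lambda_t=0$ when the sensors sleep. The access point then transmits ($u_t=1$) or stays silent ($u_t=0$). A transmission is erased with probability $p<1$, and we write $s=1-p$. All erasures are independent of one another and of the schedule.

### A. Age of Information

The age starts at $\Delta_1=1$. If slot $t$ contains a successful transmission, called a *delivery*, then $\Delta_{t+1}=1$. Otherwise $\Delta_{t+1}=\Delta_t+1$. A *penalty* is a nondecreasing function $c:\mathbb N^+\to[0,\infty)$.

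### B. Distortion requirement and energy constraints

The distortion function is any map $D:\mathbb N^+\to\{1,\dots,M\}$. Transmission is permitted only if $\Lambda_t\ge D(\Delta_t)$, and it uses one unit of energy. With $\Lambda$ the count in an awake slot, define
$$a_n=s\,\mathbb P(\Lambda\ge D(n)).$$
Then $a_n\ge\underline a:=s\prod_m(1-q_m)>0$.

### C. Optimization Problem

Let $\Pi$ be the set of causal, possibly randomized policies that transmit only when permitted. A policy may use the whole past, the current count, and whether the current slot is awake. Define
$$\bar A_c(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tc(\Delta_t),\qquad \bar E(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tu_t .$$

*Problem 1.* Given $E_{\max}\in(0,1]$, minimize $\bar A_c(\pi)$ over $\pi\in\Pi$ subject to $\bar E(\pi)\le E_{\max}$.

## III. Constrained MDP Formulation and Lagrangian Relaxation

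### A. Constrained MDP Formulation

Decisions occur in awake slots, where the state is $(\Delta_t,\Lambda_t)$. A *cycle* runs from the slot after one delivery through the next delivery.

Suppose that a policy produces i.i.d. cycles of finite mean length $m$ and mean total penalty $C$. The number of transmissions in a cycle is geometric with mean $1/s$. The renewal reward theorem therefore gives
$$\bar A_c=\frac Cm,\qquad \bar E=\frac1{sm}. \tag{1}$$

The *threshold policy* $\pi_k$ transmits exactly when it is permitted to and $\Delta_t\ge k$. Let $m_k$ and $C_k$ be its mean cycle length and mean cycle penalty. By Lemma 1 below, $m_k$ is finite and nondecreasing in $k$. Also $m_k\ge k$.

A *mixture of threshold policies* draws a threshold for each cycle, independently, from a fixed finitely supported distribution. We write $\pi_{k,\mu}$ for the mixture that draws $k$ with probability $\mu$ and $k+1$ otherwise. Equivalently, it is the stationary threshold policy that randomizes only at age $k$.

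### B. Lagrange Relaxation of the Constrained MDP

*Problem 2.* Given an energy price $\beta\ge0$, minimize over $\pi\in\Pi$
$$\bar L(\pi;\beta)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T\big(c(\Delta_t)+\beta u_t\big).$$

Section IV solves this problem when $D$ is nondecreasing or the following condition holds. Its solution leads to our main theorem.

**Definition 1.** The gap law $f$ is *regular* if there are numbers $\varphi_1\ge\varphi_2\ge\cdots\ge0$ with $\sum_j\varphi_j\le1$ such that
$$\psi_n=r_n-\sum_{j=1}^n\varphi_j\,r_{n-j}$$
is nondecreasing over $n\ge1$.

**Theorem 1.** *Assume that $f$ is regular or that $D$ is nondecreasing. Put $m^\star=1/(sE_{\max})$. If $m^\star\le m_1$, let $\pi^\star=\pi_1$. Otherwise let $\pi^\star=\pi_{k,\mu}$, where*
$$m_k<m^\star\le m_{k+1},\qquad \mu=\frac{m_{k+1}-m^\star}{m_{k+1}-m_k}. \tag{2}$$
*Then $\bar E(\pi^\star)\le E_{\max}$. For every penalty $c$ and every $\pi\in\Pi$ with $\bar E(\pi)\le E_{\max}$,*
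$$\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tc(\Delta_t)\ \ge\ \bar A_c(\pi^\star).$$

The proof is in Appendix A.

**Theorem 2.** *Assume that $f$ is not regular, and take $M=2$ and $c(n)=n$. There are $p,q_1,q_2\in(0,1)$, an eventually constant $D$, and a budget $E_{\max}$ for which some policy within the budget has strictly smaller average age than every mixture of threshold policies within the budget.*

The proof is in Appendix B.

Thus threshold mixtures solve all instances of Problem 1 with gap law $f$ if and only if $f$ is regular. The condition is explicit in the following cases.

**Corollary 1.**

*(i) If $f_1\ge f_2\ge\cdots$, then $f$ is regular. This includes the i.i.d. model.*

*(ii) If $f$ has bounded support, it is regular if and only if $f_1\ge f_2\ge\cdots$.*

*(iii) Let the schedule be a two-state Markov chain that falls asleep with probability $\sigma$ and wakes with probability $\nu$, where $\sigma,\nu\in(0,1]$ are not both one. Its gap law is regular if and only if its correlation $\lambda=1-\sigma-\nu$ satisfies $\lambda\ge-1/2$.*

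The proof is in Appendix C.

**Remark.** The policy $\pi^\star$ does not depend on $c$. Taking $c(n)=\mathbf 1\{n>j\}$ shows that it minimizes the long-run probability of exceeding every age level $j$ simultaneously. Both $\pi^\star$ and the policy constructed for Theorem 2 use only $(\Delta_t,\Lambda_t)$. The two theorems therefore remain true if the access point cannot tell a sleeping slot from one in which all measurements were erased.

## IV. Solving the Average Age-Plus-Cost MDP

### A. Structure of the optimal policies

Suppose that an awake slot of age $n\ge1$ ends without a delivery, and that every later permitted slot is used. Let $H_n$ be the number of further slots up to and including the next delivery. Let $H_0$ be the same quantity starting just after a delivery. Define
$$h_n=\mathbb EH_n,\qquad g_n=\frac1{h_n}\,\mathbb E\sum_{j=1}^{H_n}c(n+j).$$
So $g_n$ is the average penalty of the slots added to a cycle by giving up a delivery at age $n$.

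Every $H_n$ is stochastically dominated by the sum of an independent geometric number of gaps, with parameter $\underline a$. Hence $\sup_n\mathbb EH_n^2<\infty$. We call $c$ *integrable* if all $g_n$ are finite. Bounded and linear penalties are integrable. For integrable $c$, put
$$w_0=h_0,\qquad w_i=r_ia_ih_i\quad(i\ge1),\qquad \beta_k=s\sum_{i=0}^{k-1}w_i(g_k-g_i)\quad(k\ge0). \tag{3}$$

For a real parameter $g$, we also write
$$d_n=c(n)-g,\qquad R_n=\mathbb E\sum_{j=1}^{\tau}d_{n+j},\qquad x_n=h_n(g_n-g).$$
Conditioning on the next gap gives
$$x_n=R_n+\sum_{j\ge1}f_j(1-a_{n+j})\,x_{n+j},\qquad n\ge0. \tag{4}$$

**Lemma 1.** *Let $f$ and $D$ be arbitrary and let $c$ be integrable. Start as in the definition of $H_n$, but follow $\pi_k$. The expected sum of $d_{\Delta_t}$ through the next delivery is*
$$v_n^{(k)}=x_n+\sum_{i=n+1}^{k-1}r_{i-n}\,a_i\,x_i . \tag{5}$$
*Consequently $m_k=\sum_{i=0}^{k-1}w_i$ and $C_k=\sum_{i=0}^{k-1}w_ig_i$.*

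*Proof.* For $k\le n+1$, this is the definition of $x_n$. For $i>n$, run $\pi_i$ and $\pi_{i+1}$ on the same schedule and erasures. Their delivery times differ only if the slot of age $i$ is awake, permitted and not erased. This event has probability $r_{i-n}a_i$, and on it $\pi_{i+1}$ incurs the additional expected sum $x_i$. Summing over $i$ gives (5). Finally, $v_0^{(k)}=C_k-gm_k$ for every $g$, which gives the last claim. ∎

With $m_0=C_0=0$, Lemma 1 and (3) yield
$$\beta_k=s(g_km_k-C_k)=s(g_km_{k+1}-C_{k+1}). \tag{6}$$

**Theorem 3.** *Assume that $f$ is regular or that $D$ is nondecreasing, and let $c$ be unbounded and integrable. Then $0=\beta_0\le\beta_1\le\cdots$ and $\beta_k\to\infty$. The threshold*
$$k^\star(\beta)=\min\{k\ge1:\beta\le\beta_k\}$$
*solves Problem 2. Moreover, $\bar L(\pi_k;\beta)$ is nonincreasing in $k$ up to $k^\star(\beta)$ and nondecreasing from there on.*

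The proof is in Section IV-C.

### B. Special Case: Independent Measurement Counts

We now take $f_1=1$, as in [1], and leave $D$ arbitrary.

**Theorem 4.** *Let $f_1=1$, and let $c$ be unbounded and integrable in each system considered.*

*(i) We have*
$$\mathbb P(H_k\ge j)=\prod_{i=1}^{j-1}(1-a_{k+i}),\qquad m_{k+1}=k+h_k,\qquad \beta_k=s\sum_{j=1}^k\big(g_k-c(j)\big).$$

*(ii) For fixed $p$, $\beta$ and $c$, increasing any $q_m$, or increasing $D$ pointwise, cannot increase $k^\star(\beta)$.*

*(iii) For $c(n)=n$, there is an instance with a nondecreasing two-level $D$ in which $k^\star(\beta)$ falls and later rises as $p$ increases.*

The proof is in Appendix D.

**Remark.** Part (ii) proves the observation in [1, Sec. VI-A]. The case of a constant requirement is covered by [1] and [9]. The simulations in [1] show three patterns in $p$: rising, falling, and rising then falling. Part (iii) shows that this list is incomplete.

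### C. Proof of Theorem 3

We first show that $g_n$ is monotone. We then turn this into a lower bound for every policy.

It helps to restate Definition 1 with power series. Given $\varphi$, let $\Phi(z)=\sum_j\varphi_jz^j$ and
$$B(z)=(1-z)(1-\Phi(z)),\qquad \Gamma(z)=\frac{B(z)}{1-F(z)}.$$
Their coefficients satisfy $B_0=\Gamma_0=1$ and, for $j\ge1$,
$$B_{j+1}=\varphi_j-\varphi_{j+1},\qquad \Gamma_{j+1}=\psi_{j+1}-\psi_j. \tag{7}$$
If $\varphi$ is as in Definition 1, then $B_j,\Gamma_j\ge0$ for $j\ge2$. Both coefficient sequences are absolutely summable, since $\varphi$ and $\psi$ are bounded. With $S(z)=\sum_{j\ge1}\mathbb P(\tau\ge j)z^j=z(1-F(z))/(1-z)$, we have
$$\Gamma(1-F)=B,\qquad \Gamma S=z(1-\Phi). \tag{8}$$

**Lemma 2.** *If $f$ is regular or $D$ is nondecreasing, then $g_0\le g_1\le\cdots$ for every integrable penalty.*

*Proof.* By monotone convergence, we may assume that $c$ is bounded. Then $(x_n)$ is bounded for each $g$. We claim that, for $n\ge1$,
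$$x_n=0\ \text{ and }\ x_i\ge0\text{ for all }i>n\quad\Longrightarrow\quad x_{n-1}\le0. \tag{9}$$

To see that (9) suffices, fix $k\ge0$. Since $c(i+1)\le g_i\le\sup c$, the infimum $g=\inf_{i>k}g_i$ is attained. Let $n>k$ be the first index attaining it. By (9), $g_{n-1}\le g$. The choice of $n$ forces $n-1=k$, so $g_k\le g_{k+1}$.

*Case 1: $f$ is regular.* Put $a_0=0$, $e_i=a_ix_i$ and $y_i=(1-a_i)x_i$. Let $Z$ be the shift $(Zy)_i=y_{i+1}$ on bounded sequences. Equation (4) reads
$$e+(1-F(Z))\,y=S(Z)\,d.$$
Apply $\Gamma(Z)$. Absolute summability and (8) give
$$\Gamma(Z)e+B(Z)y=Z(1-\Phi(Z))\,d.$$
Evaluate this at index $n-1$. Since $e_n=y_n=0$ and $e_{n-1}+y_{n-1}=x_{n-1}$,
$$x_{n-1}+\sum_{j\ge1}\big(\Gamma_{j+1}e_{n+j}+B_{j+1}y_{n+j}\big)=d_n-\sum_{j\ge1}\varphi_jd_{n+j}.$$
The sum on the left is nonnegative. The right side is at most $(1-\sum_j\varphi_j)d_n$, because $d$ is nondecreasing. Finally, $x_n=0$ means $g=g_n\ge c(n)$, so $d_n\le0$. This proves (9).

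*Case 2: $D$ is nondecreasing.* Now $a_i$ is nonincreasing over $i\ge1$, and $R_i$ is nondecreasing. For $i\ge n-1$, equation (4) and the hypothesis of (9) give
$$x_{i+1}-x_i\ \ge\ \sum_{j\ge1}f_j(1-a_{i+j})(x_{i+j+1}-x_{i+j}).$$
Let $\iota=\inf_{i\ge n-1}(x_{i+1}-x_i)$, which is finite. If $\iota<0$, the display gives $\iota\ge(1-\underline a)\iota$, a contradiction. Hence $x_{n-1}\le x_n=0$. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2, every integrable $c$, every $k\ge0$ and every $\pi\in\Pi$ satisfy*
$$\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T\big(c(\Delta_t)+\beta_ku_t\big)\ \ge\ g_k. \tag{10}$$

The proof is in Appendix E.

We can now prove Theorem 3. By (6) and Lemma 2,
$$\beta_k-\beta_{k-1}=sm_k(g_k-g_{k-1})\ge0.$$
Also $\beta_k\ge sw_0(g_k-g_0)\to\infty$, since $g_k\ge c(k+1)$.

By (1), $\bar L(\pi_k;\beta)=(C_k+\beta/s)/m_k$. By (6), this affine function of $\beta$ equals $g_{k-1}$ at $\beta_{k-1}$ and $g_k$ at $\beta_k$. A convex combination of (10) for $k-1$ and for $k$ therefore shows that $\pi_k$ is optimal for every $\beta\in[\beta_{k-1},\beta_k]$. Unimodality follows from
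$$\bar L(\pi_{k+1};\beta)-\bar L(\pi_k;\beta)=\frac{w_k(\beta_k-\beta)}{s\,m_km_{k+1}}.\qquad∎$$

## V. Low-Complexity Algorithm for the Average-Age MDP

Let $f_1=1$, and let $D$ be constant on each interval $[\delta_l,\delta_{l+1})$, where $1=\delta_1<\cdots<\delta_L<\delta_{L+1}=\infty$. The levels may come in any order. Let $\hat a_l$ be the value of $a_n$ on the $l$-th interval.

We have $h_n=1/\hat a_L$ for $n\ge\delta_L-1$. For $l<L$ and $\delta_l-1\le n\le\delta_{l+1}-1$, the recursion $h_n=1+(1-a_{n+1})h_{n+1}$ gives
$$h_n=\frac1{\hat a_l}+(1-\hat a_l)^{\delta_{l+1}-1-n}\Big(h_{\delta_{l+1}-1}-\frac1{\hat a_l}\Big). \tag{11}$$
By Theorems 1 and 4(i), we need only the least $k\ge0$ with $k+h_k\ge m^\star$. The sequence $k+h_k=m_{k+1}$ is nondecreasing, so binary search applies.

**Algorithm 1: Exact optimal scheduler**

1. Compute $h_{\delta_l-1}$ for $l=L,\dots,1$ from (11).
2. If $h_0\ge m^\star$, return $\pi_1$.
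3. If $\delta_L-1+1/\hat a_L<m^\star$, set $k=\lceil m^\star-1/\hat a_L\rceil$. Otherwise, use the values from step 1 to locate the interval containing $k$, and find $k$ in it by binary search with (11).
4. Return $\pi_{k,\mu}$, with $\mu$ from (2).

**Remark.** Given the $\hat a_l$, this takes $O(L+\log\delta_L)$ arithmetic operations and exponentiations in total. The method of [1] scans $\delta_L$ candidate thresholds at each step of a bisection on $\beta$.

## VI. Examples

Both examples are exact calculations.

### A. A requirement that relaxes with age

Take $f_1=1$, $M=2$, $q_1=q_2=1/2$, $p=0$ and $c(n)=n$. Let $D(n)=2$ for $n\le3$ and $D(n)=1$ afterwards.

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $h_n$ | $23/8$ | $5/2$ | $2$ | $4/3$ |
| $g_n$ | $53/23$ | $3$ | $11/3$ | $13/3$ |
| $\beta_n$ | $0$ | $2$ | $13/3$ | $7$ |

For $E_{\max}=4/15$, the optimal policy is $\pi_{2,1/2}$, with average age $113/45$.

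At $\beta=0$, the relative value function is $x_n$ with $g=g_0$. Here $x_2=564/207>560/207=x_3$. So the value function is not nondecreasing in the age, although $g_n$ is.

### B. Gaps of one or two slots

Let $f_1+f_2=1$ with $0<f_2<1$. This is the Markov schedule with $\nu=1$ and $\lambda=-f_2$. Parts (ii) and (iii) of Corollary 1 both say that it is regular exactly when $f_2\le1/2$.

In the notation of Appendix B, the pattern $J=2$, $(\alpha_1,\alpha_2)=(0,1)$ gives
$$Q=f_2(2f_2-1)(f_2+1).$$
For $f_2>1/2$, the counterexample of Theorem 2 can therefore be built by relaxing the requirement at just two ages, $n$ and $n+2$.

## VII. Conclusion

With i.i.d. measurement counts, threshold optimality needs no monotonicity of the distortion requirement, and one explicit policy is optimal for all nondecreasing penalties. Under a common renewal wake-up schedule, this remains true for all requirements exactly when the gap law is regular. For Gilbert–Elliott schedules, the boundary is correlation $-1/2$. Our analysis uses the fact that each delivery restarts the measurement process. It does not cover sensors whose links have separate Markov states.

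## References

[1] G. Yao, C.-C. Wang and N. B. Shroff, "Age minimization with energy and distortion constraints," *Proc. ACM MobiHoc*, 2023; arXiv:2302.13479.

[2] S. Kaul, M. Gruteser, V. Rai and J. Kenney, "Minimizing age of information in vehicular networks," *Proc. IEEE SECON*, 2011.

[3] E. T. Ceran, D. Gündüz and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, 2019.

[4] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," arXiv:1812.07241.

[5] G. Yao, A. M. Bedewy and N. B. Shroff, "Age-optimal low-power status update over time-correlated fading channel," arXiv:2012.02958.

[6] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion: Constant and age-dependent distortion constraints," *IEEE/ACM Trans. Netw.*, 2021.

[7] Y.-P. Hsu, "Age of information: Whittle index for scheduling stochastic arrivals," arXiv:1801.03422.

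[8] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438.

[9] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," *Mathematics*, vol. 11, 4394, 2023; arXiv:2601.13130.

[10] R. Dekker and E. Smeitink, "Opportunity-based block replacement," *European J. Oper. Res.*, pp. 46–63, 1991.

[11] R. Dekker and M. C. Dijkstra, "Opportunity-based age replacement: Exponentially distributed times between opportunities," *Naval Res. Logist.*, vol. 39, pp. 175–190, 1992.

[12] S. G. Vanneste, "A generalized age-replacement model," *Probab. Engrg. Inform. Sci.*, 1992.

[13] T. Aven and R. Dekker, "A useful framework for optimal replacement models," *Reliab. Eng. Syst. Saf.*, vol. 58, 1997.

## Appendix A: Proof of Theorem 1

First let $c$ be bounded.

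If $m^\star\le m_1$, then $\pi_1$ meets the budget by (1), and $\bar A_c(\pi_1)=g_0$. Lemma 3 with $k=0$ proves the claim.

Otherwise, (2) gives $\pi^\star$ the mean cycle length $\mu m_k+(1-\mu)m_{k+1}=m^\star$. Hence $\bar E(\pi^\star)=E_{\max}$. By (6), its mean cycle penalty is $g_km^\star-\beta_k/s$, so
$$\bar A_c(\pi^\star)=g_k-\beta_kE_{\max}.$$
Lemma 2 gives $\beta_k\ge0$. For every $\pi$ within the budget, Lemma 3 then gives
$$\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tc(\Delta_t)\ \ge\ g_k-\beta_k\bar E(\pi)\ \ge\ \bar A_c(\pi^\star).$$

For general $c$, apply this to $\min(c,K)$ and let $K\to\infty$. The policy $\pi^\star$ does not depend on $K$. By (1) and monotone convergence, $\bar A_{\min(c,K)}(\pi^\star)$ increases to $\bar A_c(\pi^\star)$, whether or not the latter is finite. ∎

## Appendix B: Proof of Theorem 2

We extract a finite pattern from the failure of regularity, use it to make $g_{n-1}>g_n$, and then construct a better policy.

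For $J\ge1$ and $\alpha\in[0,1]^J$, set $\alpha_0=1$. For $i>J$, set $\alpha_i=0$, $P_i=1$ and $\ell_i=J-i$. For $i=J,J-1,\dots,-1$, define
$$P_i=\sum_{j\ge1}f_j(1-\alpha_{i+j})P_{i+j},\qquad \ell_i=\bar\tau+\sum_{j\ge1}f_j(1-\alpha_{i+j})\ell_{i+j}. \tag{12}$$
Then $P_i\ge0$, $P_J=1$ and $\ell_J=0$. The second recursion can be written as
$$\ell_i=\mathbb E\min(\tau,J-i)+\sum_{j\le J-i}f_j(1-\alpha_{i+j})\ell_{i+j},$$
so $\ell_i>0$ for $i<J$. Put
$$Q(\alpha)=P_{-1}\ell_0-P_0\ell_{-1}.$$

**Step 1: $Q(\alpha)>0$ for some $J$ and some $\alpha\in\{0,1\}^J$.**

Suppose not. We will show that $f$ is regular.

Fix $J$. By backward induction in (12), varying one coordinate $\alpha_i$ changes each vector $(P_l,\ell_l)$, $l<i$, by a multiple of $(P_i,\ell_i)$ that is affine in $\alpha_i$. The vector $(P_i,\ell_i)$ does not depend on $\alpha_i$. The determinant $Q$ is therefore affine in each coordinate, and so $Q\le0$ on all of $[0,1]^J$.

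Take nonnegative variables $y_1,\dots,y_{J+1},\kappa$. Set $y_{-1}=y_0=0$, and set $y_i=y_{J+1}+\kappa(i-J-1)$ for $i>J+1$. Define the linear forms
$$\xi_i=-\kappa\bar\tau+\sum_{j\ge1}f_jy_{i+j},\qquad -1\le i\le J.$$
We claim that
$$\xi_0=0\ \text{ and }\ \xi_i\ge y_i\ \ (1\le i\le J)\quad\Longrightarrow\quad\xi_{-1}\le0. \tag{13}$$

Indeed, choose $\alpha_i\in[0,1]$ with $y_i=(1-\alpha_i)\xi_i$ for $1\le i\le J$, and put $\zeta=y_{J+1}-\kappa$. Backward induction gives $\xi_i=\zeta P_i-\kappa\ell_i$. If $\kappa=0$, then $\zeta\ge0$. If $\kappa>0$, then $\zeta P_0=\kappa\ell_0>0$, so again $\zeta\ge0$. Hence
$$\ell_0\xi_{-1}=\ell_0\xi_{-1}-\ell_{-1}\xi_0=\zeta Q(\alpha)\le0,$$
which proves (13).

By Farkas' lemma, there are $\eta\in\mathbb R$ and $\gamma_1,\dots,\gamma_J\ge0$ such that
$$\Xi=\xi_{-1}-\eta\,\xi_0+\sum_{i=1}^J\gamma_i(\xi_i-y_i)$$
has a nonpositive coefficient on each of $y_1,\dots,y_{J+1},\kappa$. Define
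$$\tilde\Gamma(z)=1-\eta z+\sum_{i=1}^J\gamma_iz^{i+1},\qquad \tilde B(z)=\tilde\Gamma(z)(1-F(z)).$$
Since $\bar\tau<\infty$, we have $\sum_ll|\tilde B_l|<\infty$. Collecting terms gives
$$\Xi=-\kappa\bar\tau\,\tilde\Gamma(1)-\sum_{l\ge1}\tilde B_{l+1}\,y_l .$$
The coefficients of $y_1,\dots,y_{J+1}$ show that
$$b_l:=\tilde B_{l+1}\ge0\quad(1\le l\le J),\qquad b_{J+1}:=\sum_{l>J}\tilde B_{l+1}\ge0.$$
From $\tilde B_0=1$, $\tilde B(1)=0$ and $\tilde B'(1)=-\bar\tau\tilde\Gamma(1)$, we obtain
$$\tilde B_1=-1-\sum_{l=1}^{J+1}b_l,\qquad \bar\tau\,\tilde\Gamma(1)=1-\sum_{l\ge1}l\,\tilde B_{l+1}.$$
The coefficient of $\kappa$ in $\Xi$ is therefore
$$-1+\sum_{l\ge1}\min(l,J+1)\,\tilde B_{l+1}=-1+\sum_{l=1}^{J+1}l\,b_l ,$$
and it is nonpositive.

Let $\varphi^J_j=\sum_{l=j}^{J+1}b_l$, with $\varphi_j^J=0$ for $j>J+1$. This sequence is nonnegative and nonincreasing, and its sum is $\sum_ll\,b_l\le1$. The series $(1-z)(1-\Phi^J(z))$ agrees with $\tilde B$ through degree $J+1$. Its quotient by $1-F$ thus agrees with $\tilde\Gamma$ through that degree. By (7), the associated sequence $\psi^J$ satisfies
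$$\psi^J_{i+1}-\psi^J_i=\gamma_i\ge0,\qquad 1\le i\le J.$$

Now let $J\to\infty$ along a subsequence on which every $\varphi^J_j$ converges. The limit is nonnegative and nonincreasing, and its sum is at most one by Fatou's lemma. Each $\psi_n$ involves only finitely many $\varphi_j$, so the limiting $\psi$ is nondecreasing. Thus $f$ is regular, contrary to assumption.

**Step 2: an instance with $g_{n-1}>g_n$.**

Take $J$ and $\alpha\in\{0,1\}^J$ from Step 1. Then $P_{-1}>0$. Any $\zeta$ slightly larger than $\ell_{-1}/P_{-1}$ satisfies
$$\zeta P_0-\ell_0<0<\zeta P_{-1}-\ell_{-1}. \tag{14}$$

Let $p=q_1=\varepsilon$ and $q_2=1-\varepsilon$. For an integer $n\ge2$, set $D(n+i)=1$ for those $0\le i\le J$ with $\alpha_i=1$. Set $D=2$ at all other ages. Wherever $D=2$, the delivery probability in an awake slot is $\underline a=\varepsilon(1-\varepsilon)^2$. As $\varepsilon\to0$, we have $a_{n+i}\to\alpha_i$ for all $i\ge0$.

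For $i\ge J$, the variable $H_{n+i}$ has the law of a sum $H$ of a geometric number of gaps, with parameter $\underline a$. Its moments are
$$h=\mathbb EH=\frac{\bar\tau}{\underline a},\qquad \mathbb EH^2=\frac{\operatorname{Var}\tau}{\underline a}+\frac{(2-\underline a)\bar\tau^2}{\underline a^2}.$$
Thus $\rho=\mathbb E[H(H+1)]/(2h)$ satisfies $\rho/h\to1$, and $g_{n+i}=n+i+\rho$ for $i\ge J$.

Choose $g=n+J+\rho-\zeta$. Then $x_{n+i}/h=\zeta+i-J$ for $i\ge J$. For each fixed $i$,
$$\frac{R_{n+i}}h=\frac{\bar\tau(i-J+\zeta-\rho)+\mathbb E[\tau(\tau+1)]/2}{h}\ \longrightarrow\ -\bar\tau .$$
Backward induction in (4) and (12) now gives $x_{n+i}/h\to\zeta P_i-\ell_i$ for $-1\le i\le J$. None of these ratios depends on $n$. By (14), we can fix $\varepsilon>0$ such that $x_n<0<x_{n-1}$ for every choice of $n$. In particular $g_n<g_{n-1}$.

**Step 3: a policy better than all threshold mixtures.**

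Choose $n$ so large that $n\ge\mathbb EH^2$ and $r_i>0$ for all $i\ge n-1$. The latter is possible by aperiodicity. Then $g_0\le\mathbb EH_0^2\le\mathbb EH^2\le n$.

Since $g_i>i$, the minimum $g^\circ=\min_{i\ge n}g_i$ is attained at some $i^\circ\ge n$, and
$$g_0<g^\circ<g_{n-1}.$$
For $k\ge1$, let
$$V_k=C_k-g^\circ m_k=\sum_{i=0}^{k-1}w_i(g_i-g^\circ).$$
We have $V_k>V_{n-1}$ for all $k\ge n$. So $V_k$ has a largest minimizer $k^\circ\le n-1$, and its minimum satisfies $V^\circ\le V_1<0$.

Let $\pi^\circ$ follow $\pi_{k^\circ}$, except that it stays silent at age $i^\circ$. Let $\chi$ be the probability that a cycle of $\pi_{k^\circ}$ ends at age $i^\circ$. It is positive because $p$, $r_{i^\circ}$ and $a_{i^\circ}$ are positive. The coupling in Lemma 1 shows that $\pi^\circ$ has mean cycle length and penalty
$$m^\circ=m_{k^\circ}+\chi h_{i^\circ},\qquad C^\circ=C_{k^\circ}+\chi h_{i^\circ}g^\circ .$$
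Its average age is therefore $g^\circ+V^\circ/m^\circ$. Set $E_{\max}=\bar E(\pi^\circ)=1/(sm^\circ)$.

A threshold mixture within this budget has mean cycle length $m\ge m^\circ>m_{k^\circ}$. It must give positive probability to some threshold above $k^\circ$. Its mean cycle penalty $C$ then satisfies $C-g^\circ m>V^\circ$. Since $V^\circ<0$,
$$\frac Cm>g^\circ+\frac{V^\circ}m\ \ge\ g^\circ+\frac{V^\circ}{m^\circ}.\qquad∎$$

## Appendix C: Proof of Corollary 1

(i) Take $\varphi=f$. The renewal equation gives $\psi_n=0$ for all $n\ge1$.

(ii) Sufficiency is (i). Suppose that $f$ is regular, and let $K$ be the largest point of its support. Put $y_l=1-2^{-(l-K)^+}$ for $l\ge-1$. By (8),
$$\sum_{l\ge-1}B_{l+1}y_l=\sum_{i\ge-1}\Gamma_{i+1}\Big(y_i-\sum_jf_jy_{i+j}\Big).$$
The left side is nonnegative. The bracket on the right vanishes for $i=-1,0$ and is strictly negative for $i\ge1$. Hence $\Gamma_j=0$ for all $j\ge2$.

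At $z=1$, (8) gives $(1+\Gamma_1)\bar\tau=1-\Phi(1)\ge0$, so $\Gamma_1\ge-1$. For $j\ge1$, it follows that
$$0\le B_{j+1}=-f_{j+1}-\Gamma_1f_j\le f_j-f_{j+1}.$$

(iii) Put $\omega=1-\nu$. Then $f_1=1-\sigma$ and $f_j=\sigma\nu\omega^{j-2}$ for $j\ge2$, so
$$1-F(z)=\frac{(1-z)(1-\lambda z)}{1-\omega z}.$$

If $\lambda\ge0$, then $f_1\ge\nu\ge f_2\ge f_3\ge\cdots$, and (i) applies.

If $-1/2\le\lambda<0$, take $\varphi=(1+\lambda,-\lambda,0,\dots)$. This sequence is nonnegative and nonincreasing, and it sums to one. We get $(1-\Phi)/(1-F)=1-\omega z$. Thus $\psi_1=-\omega$ and $\psi_n=0$ for $n\ge2$, so $f$ is regular.

Conversely, suppose that $f$ is regular and $\varrho=-\lambda>0$. By (8),
$$(1+\varrho z)\Gamma(z)=(1-\omega z)(1-\Phi(z)).$$
Since $\omega+\varrho=\sigma$, the coefficients of $z$, $z^2$ and $z^3$ give
$$\Gamma_1=-\sigma-\varphi_1,\qquad \Gamma_2=\sigma(\varphi_1+\varrho)-\varphi_2,\qquad \Gamma_3+\varrho\Gamma_2=\omega\varphi_2-\varphi_3 .$$
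The last equation implies $\varrho\Gamma_2\le\omega\varphi_2$, which simplifies to $\varrho(\varphi_1+\varrho)\le\varphi_2$. As $\varphi_2\le\varphi_1$ and $\varphi_2\le1/2$,
$$\varrho^2\le(1-\varrho)\varphi_2\le\frac{1-\varrho}2 .$$
Hence $\varrho\le1/2$. ∎

## Appendix D: Proof of Theorem 4

(i) Every slot is awake, which gives the product formula. A cycle of $\pi_{k+1}$ consists of $k$ silent slots followed by a copy of $H_k$. Therefore $m_{k+1}=k+h_k$ and $C_{k+1}=\sum_{j\le k}c(j)+h_kg_k$. Now apply (6).

(ii) Either change replaces $a_n$ by some $a_n'\le a_n$ and leaves $s$ fixed. The number $g_k$ is the mean of $c(k+j)$ under weights proportional to $\mathbb P(H_k\ge j)$. By (i), the ratio $\mathbb P(H_k\ge j)/\mathbb P(H_k'\ge j)$ is nonincreasing in $j$ wherever its denominator is positive. Its numerator vanishes elsewhere. The primed weights are thus larger in the likelihood ratio order, and $g_k'\ge g_k$. By (i), $\beta_k'\ge\beta_k$ for every $k$. The claim follows from the definition of $k^\star(\beta)$.

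(iii) Take $M=2$ and $q_1=q_2=1/2$. Let $D=1$ below age $\delta$ and $D=2$ from age $\delta$ on. By (i),
$$\beta_2(s)=s\Big(1+2\,\frac{\sum_jj\,\mathbb P(H_2\ge j)}{\sum_j\mathbb P(H_2\ge j)}\Big).$$
At $s=1$, this tends to $11/3$ as $\delta\to\infty$. Fix $\delta$ with $\beta_2(1)<8$.

As $s\to0$, we have $\mathbb P(H_2\ge j)=K_s(1-s/4)^{j-1}$ for $j\ge\delta$, where $K_s=1+O(s)$. For the finitely many smaller $j$, the same formula holds with error $O(s)$. The denominator above is therefore $4K_s/s+O(s)$, and the numerator is $16K_s/s^2+O(s)$. Hence
$$\beta_2(s)=8+s+O(s^2).$$
Choose $s'<1$ with $\beta:=\beta_2(s')>8$, and then $s''<s'$ with $\beta_2(s'')<\beta$. At $p=0$, $1-s'$ and $1-s''$, the threshold $k^\star(\beta)$ is respectively at least 3, at most 2 and at least 3. ∎

## Appendix E: Proof of Lemma 3

First let $c$ be bounded. Take $g=g_k$ and $v_n=v_n^{(k+1)}$. This sequence is bounded. By (5) and Lemma 2, $v_n\le0$ for $n\le k$ and $v_n\ge0$ for $n>k$. By (6), $v_0=-\beta_k/s$. Conditioning on the next gap under $\pi_{k+1}$, and using these signs, gives
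$$v_n=R_n+\sum_{j\ge1}f_j\big(v_{n+j}-a_{n+j}v_{n+j}^+\big). \tag{15}$$

Fix $\pi\in\Pi$. Put $Y_0=0$. For $i\ge1$, put $Y_i=0$ if slot $W_i$ contains a delivery, and $Y_i=\Delta_{W_i}$ otherwise.

Suppose that slot $W_i$ has age $n$ and count $\Lambda$, and that action $u$ is chosen. The conditional mean of $\beta_ku+v_{Y_i}$ is
$$v_n+u(\beta_k+sv_0-sv_n)=v_n-suv_n\ \ge\ v_n-s\,\mathbf 1\{\Lambda\ge D(n)\}\,v_n^+ .$$
Averaging over $\Lambda$ and the preceding gap, and applying (15), shows that
$$X_i=\sum_{t=1}^{W_i}\big(c(\Delta_t)-g_k+\beta_ku_t\big)+v_{Y_i}$$
is a submartingale for the history through slot $W_i$.

The stopping index $N=\min\{i:W_i\ge T\}$ is at most $T$, so $\mathbb EX_N\ge v_0$. Wald's identity and the elementary renewal theorem give $\mathbb E(W_N-T)=o(T)$. Since the summands and $v$ are bounded,
$$\mathbb E_\pi\sum_{t=1}^T\big(c(\Delta_t)-g_k+\beta_ku_t\big)\ge-o(T).$$
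This is (10).

For integrable $c$, let $c_K=\min(c,K)$. By (3), $\beta_k$ is linear in the penalty. The difference $c-c_K$ is itself an integrable penalty, so Lemma 2 gives $\beta_k(c)\ge\beta_k(c_K)$. The left side of (10) for $c$ is therefore at least $g_k(c_K)$, which increases to $g_k(c)$ as $K\to\infty$. ∎
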